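\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Capacity of Binary-Input ISI Channels\\ Is NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the capacity of a Gaussian intersymbol interference (ISI) channel can be approached with an effort polynomial in the channel memory. We show that, given the impulse response, it is NP-hard to compute the binary-input capacity to within a small absolute constant. The same holds for PAM and amplitude-limited inputs. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method designs near-capacity codes for all ISI channels, even if maximum-likelihood decoding is free. The hard channels are time-invariant, have no spectral nulls, and operate at a low but fixed SNR. In contrast, when the gain is bounded and the LP distance of Taghavi and Siegel is bounded below, the capacity can be computed to any fixed accuracy in polynomial time.
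\end{abstract}

\section{Introduction}
A Gaussian channel with intersymbol interference (ISI) and memory $\mu$ is described by $\mu+1$ numbers, yet the standard tools for using it with binary inputs work on a trellis of $2^\mu$ states. This is true of optimal detection \cite{Forney}, \cite{BCJR}, and also of the methods that tell a designer which rates are achievable. If only the average input power is limited, no trellis is needed, because water-filling gives both the capacity and the optimal input \cite{Hirt}. For binary or amplitude-limited inputs there are spectral bounds \cite{SOW}, but no comparable formula.

The information rate of a given Markov input can be estimated by a long simulation on the trellis \cite{PSS}, \cite{Arnold}. Kav\v{c}i\'c \cite{Kavcic}, Vontobel \emph{et al.} \cite{Vontobel}, and Han \cite{Han} gave algorithms for optimizing such inputs, and Chen and Siegel \cite{Chen} showed that Markov inputs of growing order approach the capacity. The cost of this approach is at least exponential in $\mu$.

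Taghavi and Siegel \cite{TS} asked how far one can go without the trellis. They described the channel by a graph of pairwise interactions, weighted by the autocorrelation of the impulse response, and obtained linear programming (LP) and message-passing receivers of size polynomial in $\mu$. Their LP detector is exact on some channels. On others, which they call LP-improper, it fails at every signal-to-noise ratio (SNR). They also introduced a parameter, the LP distance, that helps to tell these cases apart. Their work leaves open whether a better method of polynomial complexity could be nearly optimal on all channels.

The known negative results do not answer this question. Maximum-likelihood (ML) detection is NP-hard for multiuser channels \cite{Verdu} and for two-dimensional ISI \cite{OR}, but these statements concern worst-case received words and do not imply a loss in rate. The capacity of a general finite-state channel is uncomputable \cite{Elkouss}, \cite{Boche}, but the channels used to prove this have hidden states with unbounded memory. A linear filter with finitely many taps has no such states, and its capacity is computable.

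In this work we show that the exponential dependence on $\mu$ cannot be replaced by a polynomial one, unless $\mathrm{P}=\mathrm{NP}$, when the goal is the capacity. There are two absolute constants $C_0<C_1$ such that it is NP-hard to tell whether a given ISI channel has capacity at most $C_0$ or at least $C_1$. One reduction covers every alphabet between $\{-1,1\}$ and $[-1,1]$, and the gain of the channel stays between two positive constants. It follows that every polynomial-time method of code design loses a fixed rate on some channels. The result is a worst-case one: the constants are very small, and the hard channels have long memory and low SNR. We also show that, at bounded gain, the capacity is easy to approximate whenever the LP distance is bounded below. The difficulty therefore lies entirely among the LP-improper channels.

The main obstacles to such a proof are that a time-invariant channel treats all symbols alike, and that a fixed input pattern encoding the solution of a hard problem carries no information. We construct a channel whose input splits into interleaved tracks. A good input has to keep each track, over long stretches, in one of two random modes. The tracks in one of these modes share an additional Gaussian vector channel, whose rate is the log-determinant of a principal submatrix of a circulant matrix. Choosing the best principal submatrix is hard to approximate for general matrices \cite{Ohsaka}, and the clique problem is hard for circulant graphs \cite{CGV}. What we need, and prove, is a gap linear in the dimension for well-conditioned circulant matrices.

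Section II defines the model and states the main theorem. Section III proves the hardness of the determinant problem, and Section IV converts it into an ISI channel. Section V treats code design and the role of the LP distance, and Section VI concludes.

\section{Formulation of the Capacity Problem}
\subsection{Channel Model}
A channel with transfer polynomial $h(D)=\sum_{i=0}^{\mu}h_iD^i$ has output
\begin{equation}
r_t=\sum_{i=0}^{\mu}h_ix_{t-i}+\zeta_t ,
\end{equation}
where the $\zeta_t$ are independent standard Gaussian variables. The inputs belong to a fixed closed set $\cX$ with $\{-1,1\}\subseteq\cX\subseteq[-1,1]$, which we call a \emph{peak-limited alphabet}. Binary and PAM signaling and the amplitude constraint are special cases. An algorithm receives the channel as the full list of its rational taps. Information is measured in nats.

A zero-padded block $x$ of $N$ symbols produces $N+\mu$ outputs $Hx+\zeta$. The mutual information depends on $H$ only through the Toeplitz matrix $P_N=H^TH$. For any real positive semidefinite $P$ of order $N$ and any random vector $x$, we therefore write
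\begin{equation}
I(x;P)=I(x;P^{1/2}x+\zeta),\qquad \cI_\cX(P)=\frac1N\sup I(x;P),
\end{equation}
where the supremum is over the distributions on $\cX^N$. The capacity is $C_\cX(h)=\lim_N\cI_\cX(P_N)$. Since blocks can be separated by $\mu$ known symbols, we also have
\begin{equation}
\label{guard}
N\,\cI_\cX(P_N)\le (N+\mu)\,C_\cX(h).
\end{equation}

\subsection{Mutual Information in Matrix Form}
We write $\|\cdot\|_1$ for the trace norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $M_S$ for the principal submatrix indexed by $S$. The water-filling function is
\begin{equation}
w(u)=\max_{v\ge0}\,[\log(1+uv)-v]=\begin{cases}0,&0\le u\le1,\\ \log u-1+1/u,&u>1.\end{cases}
\end{equation}
Both $w$ and $w'$ are $1$-Lipschitz. The next lemma collects the elementary facts that we use.

\begin{lemma}
\label{basic}
Let $P,P'$ be positive semidefinite of order $N$, and let $\Sigma=\E xx^T$.
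\begin{enumerate}
\item $I(x;P)\le I(x;P+P')\le I(x;P)+I(x;P')$.
\item $2I(x;P)\le\log\det(\Id+P\Sigma)$. The right side is at most $\E x^TPx$, and at most $c\,\E\|x\|^2+\tr w(P/c)$ for every $c>0$.
\item For $0<\eta<1$ and arbitrarily dependent $x,x'$,
\[
I(x+x';P)\le I\big(x;P/(1-\eta)\big)+\E x'^TPx'/(2\eta).
\]
\item $|\cI_\cX(P)-\cI_\cX(P')|\le(\|P-P'\|_1/N)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Observing $x$ through $P+P'$ is equivalent to observing it through $P$ and $P'$ with independent noises, which gives 1). Part 2) is the Gaussian bound on the output entropy, followed by Hadamard's inequality in an eigenbasis of $P$. For 3), split the noise into independent parts of variances $1-\eta$ and $\eta$, add them to $P^{1/2}x$ and $P^{1/2}x'$ respectively, and reveal both sums. For 4), let $\Delta=|P-P'|$, so that $P\preceq P'+\Delta$. Since $\frac12\log(1+u^2)\le u$ for $u\ge0$, part 2) gives $I(x;\Delta)\le\|\Delta^{1/2}\Sigma^{1/2}\|_1\le(N\tr\Delta)^{1/2}$. Now apply 1).
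\end{IEEEproof}

In particular, if two matrices of bounded norm differ in only a fraction $\kappa$ of their rows, their values of $\cI_\cX$ differ by $O(\sqrt\kappa)$. For a block-diagonal matrix, $\cI_\cX$ is the weighted average of its values on the blocks.

\subsection{The Capacity Gap}
\begin{theorem}
\label{main}
There are absolute constants $0<C_0<C_1$ and $g_0>0$, and a deterministic polynomial-time algorithm, that map each 3-CNF formula to a channel $h$ with rational taps and $g_0\le|h(e^{\ii\omega})|\le1$ for all $\omega$, such that for every peak-limited alphabet $\cX$:
\begin{enumerate}
\item if the formula is satisfiable, then $C_\cX(h)\ge C_1$;
\item otherwise, $C_\cX(h)\le C_0$.
\end{enumerate}
\end{theorem}

The proof occupies the next two sections. By padding, we may always assume that the formula is larger than any given constant.

\section{Hardness of Track Selection}
A matrix indexed by a finite abelian group is \emph{circulant} if it commutes with all translations of the group.

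\begin{definition}
A complex Hermitian circulant $L$ on $\mathbb{Z}_n$ is \emph{admissible} if its eigenvalues lie in $[\frac12,2]$. Its \emph{selection value} is
\begin{equation}
\val(L)=\frac1n\max_{S\subseteq\mathbb{Z}_n}\log\det L_S .
\end{equation}
The empty determinant is 1, so $\val(L)\ge0$.
\end{definition}

The goal of this section is to show that $\val(L)$ is hard to approximate. We pass from formulas to tests whose queries are translations, then to traces of matrix products, and finally to determinants. A matrix is said to be computed in polynomial time if its entries can be computed in that time to any inverse-polynomial accuracy.

\subsection{Tests Based on Translations}
We use two published results.
\begin{itemize}
\item \emph{The PCP theorem} \cite{ALMSS}. There are $\gamma_0>0$ and a polynomial-time map of 3-CNF formulas that preserves satisfiability and sends each unsatisfiable formula to one in which every assignment violates at least a fraction $\gamma_0$ of the clauses.
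\item \emph{Proofs of proximity} \cite{BGHSV}, \cite{DR}. There is a constant $q_0$ such that a Boolean circuit of size $m$ can be converted in polynomial time into a nonadaptive verifier with the following properties. It uses $O(\log m)$ random bits and reads $q_0$ bits from the circuit input and from a proof of length $m^{O(1)}$. If the circuit accepts the input, some proof makes the verifier always accept. If the input is at relative distance more than $1/25$ from all accepted inputs, the verifier rejects every proof with probability at least $1/2$.
\end{itemize}

\begin{lemma}
\label{pcp}
There are constants $q$ and $\gamma>0$ such that the following can be computed from a formula in polynomial time: cyclic groups $A,B,Z$ of prime orders $|A|<|B|<|Z|$, with $|A|$ at least the size of the formula; maps $u_i,v_i:A\times B\to Z$ for $1\le i\le q$; and predicates $\psi_{a,b}:\{\pm1\}^q\times\{\pm1\}^q\to\{0,1\}$, each unchanged when either of its two arguments is negated. For $f:Z\to\{\pm1\}$ and $g:A\times Z\to\{\pm1\}$, let
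\begin{equation}
\acc(f,g)=\E_{a,b,z}\,\psi_{a,b}\Big(\big(f(z+u_i(a,b))\big)_{i},\ \big(g(a,z+v_i(a,b))\big)_{i}\Big),
\end{equation}
with $a,b,z$ uniform. Then $\max\acc\ge1-\gamma/4$ if the formula is satisfiable, and $\max\acc\le1-\gamma$ otherwise.
\end{lemma}

\begin{IEEEproof}
Apply the PCP theorem, and let $k$ be the number of variables. We compose two local decoders. The outer one is of the matching-vector type \cite{DGY}, and the inner one is the cube scheme of \cite{CGKS}.

\emph{Outer code.} Let $\kappa=\lceil\log_2k\rceil$ and $m=\lceil2\log k/\log\kappa\rceil$. The set $\{0,\ldots,\kappa-1\}^m$ has at least $k^2$ points and at most $m\kappa^2\le k$ different norms. It therefore contains distinct points $\alpha_1,\ldots,\alpha_k$ with the same squared norm $\Delta$, and $0\le\langle\alpha_i,\alpha_l\rangle<\Delta$ for $i\ne l$. Take a prime $p\in(2\Delta,4\Delta]$ and a generator $\omega$ of $\mathbb{F}_p^*$. For an assignment $s\in\{0,1\}^k$ and $y\in\mathbb{Z}^m$, put
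\[
E_s(y)=\sum_is_i\,\omega^{\langle\alpha_i,y\rangle}\in\mathbb{F}_p .
\]
As a function of $t\in\{0,\ldots,p-2\}$, the element $E_s(y+t\alpha_l)$ is a polynomial of degree at most $\Delta$ in $\omega^t$. Its coefficient of degree $\Delta$ is nonzero exactly when $s_l=1$.

Concatenating this Reed--Solomon code with a Hadamard code $\mathrm{Had}$ of length at most $2p$ gives a binary code of relative distance at least $1/4$. Say that a codeword has value 1 if its coefficient of degree $\Delta$ is nonzero, and value 0 otherwise. For each clause, a circuit of size $\kappa^{O(1)}$ checks that three strings are codewords whose values satisfy the clause. We use the proximity verifier of this circuit. Fix a constant $d\ge1$ such that its proofs and the Hadamard codewords have at most $\kappa^d$ bits, and index their bits by $\iota\in\{1,\ldots,\kappa\}^d$, padding with zeros.

\emph{Inner code.} Let $M$ be a large constant. Write integers in a mixed radix with $m$ digits $y_1,\ldots,y_m$ in base $Mmp\kappa$, and $d\kappa$ digits $c_{i,j}$ in base $M$, where $i\le d$ and $j\le\kappa$. Denote by $[y,c]$ the integer with these digits. The product of the bases is $Z_0=k^{O(1)}$. For a string $\pi$, define
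\[
\pi\{c\}=(-1)^{\sum_\iota\pi_\iota c_{1,\iota_1}\cdots c_{d,\iota_d}} .
\]
For $I\subseteq\{1,\ldots,d\}$, let $e(\iota,I)$ be the digit vector with ones at the positions $(i,\iota_i)$, $i\in I$. Taking a $d$-fold difference of the multilinear exponent gives
\begin{equation}
\label{cube}
\prod_I\pi\{c+e(\iota,I)\}=(-1)^{\pi_\iota}.
\end{equation}
Accordingly, for any $F:Z\to\{\pm1\}$, the string \emph{read from $F$ at $z$} is the one whose bit $\iota$ is represented by $\prod_IF(z+[0,e(\iota,I)])$.

\emph{The test.} Choose increasing primes of polynomial size such that $|A|$ exceeds the sizes of both formulas, $|B|$ exceeds the number of random strings of the verifier, and $|Z|\ge MZ_0$. Assign the clauses cyclically to the elements of $A$, and the random strings cyclically to those of $B$. On $(a,b,z)$, run the verifier of clause $a$ with random string $b$. Its proof is read from $g(a,\cdot)$ at $z$. The $t$-th Hadamard block of the string for variable $l$ is read from $f$ at $z+[t\alpha_l,0]$. Each bit costs an even number $2^d$ of queries. After adding ignored queries, the test has the stated form with $q=2^dq_0$.

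\emph{Soundness.} Suppose the formula is unsatisfiable, and fix $z$. The string for variable $l$ does not depend on the clause. Assign to $l$ the value of a nearest codeword. At least a fraction $\gamma_0/2$ of the $a\in A$ correspond to violated clauses. For such a clause, the three strings are at relative distance at least $1/24$ from every accepted triple. At least a quarter of the $b\in B$ then lead to rejection, so we may take $\gamma=\gamma_0/8$.

\emph{Completeness.} Let $s$ satisfy the formula. For $0\le z<|Z|$, let $(y,c)$ be the digits of $z\bmod Z_0$. Set $f(z)=\mathrm{Had}(E_s(y))\{c\}$ and $g(a,z)=\pi_{a,y}\{c\}$, where $\pi_{a,y}$ is a valid proof for the three codewords of clause $a$ at $y$. The probability that some query causes a carry, or wraps around modulo $|Z|$, is $O(qd/M)$. If none does, then by (\ref{cube}) the verifier sees a valid input and proof, and accepts. A large enough constant $M$ gives $\acc\ge1-\gamma/4$.
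\end{IEEEproof}

\subsection{Tests as Traces}
Let $\Gamma=A\times B\times Z$, let $\tau=|\Gamma|^{-1}\tr$ be the normalized trace on $\mathbb{C}^\Gamma$, and let $\|X\|_2^2=\tau(X^*X)$. On a cyclic group of odd prime order $m$, the \emph{chirp} is the circulant with entries $m^{-1/2}\exp(-2\pi\ii(a-a')^2/m)$. It is unitary, and all its entries have the same modulus. We write $U_A,U_B,U_Z$ for the chirps acting on the three coordinates of $\Gamma$.

\begin{definition}
Let $\mathcal{L}$ be a finite abelian group. A \emph{labeling} is a map $\sigma:A\times Z\to\mathcal{L}$. For a character $\chi$ of $\mathcal{L}$, let $\chi(\sigma)$ be the diagonal matrix with entry $\chi(\sigma(a,z))$ at $(a,b,z)$. A \emph{word} of length $\ell$ is a product
\begin{equation}
\label{word}
W(\sigma)=\prod_{e=1}^{\ell}\chi_e(\sigma)\,U_e\,\chi_e(\sigma)^*,
\end{equation}
where the characters $\chi_e$ and the unitary circulants $U_e$ on $\Gamma$ do not depend on $\sigma$.
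\end{definition}

\begin{lemma}
\label{words}
There are a fixed cyclic group $\mathcal{L}$, constants $t_0<t_1$, and fixed integers $J$ and $\ell\ge3$, with $\ell$ odd and $J\ell>|\mathcal{L}|$, such that words $W_1,\ldots,W_J$ of length $\ell$ can be computed from a formula in polynomial time, and
\[
t^*=\max_\sigma\sum_{j=1}^J\re\tau(W_j(\sigma))
\]
is at least $t_1$ if the formula is satisfiable and at most $t_0$ otherwise.
\end{lemma}

\begin{IEEEproof}
We first work with three unknown functions $f,g,r$ from $A\times Z$ to the unit circle, viewed as diagonal matrices. Put $G=rU_AgU_A^*r^*$.

Let $\varphi_{a,b,z}$ be the normalized product of the character $(a,b)$ of $A\times B$ and the indicator of $z\in Z$. We call these vectors the \emph{mixed basis}. For $u:A\times B\to Z$, the map $S_u:\varphi_{a,b,z}\mapsto\varphi_{a,b,z+u(a,b)}$ is a frequency-dependent delay, hence a unitary circulant. If $X$ is diagonal in the mixed basis with entries $X(a,z)$, then $S_u^*XS_u$ is diagonal with entries $X(a,z+u(a,b))$.

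Expand $\psi_{a,b}$ as a multilinear polynomial, with coefficients $\hat\psi_{a,b}(I,I')\in[-1,1]$ for $I,I'\subseteq\{1,\ldots,q\}$. Only sets of even size occur. Let $D_{I,I'}$ be the unitary circulant with eigenvalue $\exp(\ii\arccos\hat\psi_{a,b}(I,I'))$ on $\varphi_{a,b,z}$, and define
\begin{equation}
\Psi(f,G)=\sum_{|I|,|I'|\ \mathrm{even}}\re\tau\Big(D_{I,I'}\prod_{i\in I}S_{u_i}^*f^{\pm1}S_{u_i}\prod_{i\in I'}S_{v_i}^*G^{\pm1}S_{v_i}\Big),
\end{equation}
where the exponents alternate within each product. Suppose that, up to two scalar phases, $f$ is a sign function $f_0(z)$ and $G$ is diagonal in the mixed basis with signs $g_0(a,z)$. The phases then cancel, and $\Psi=\acc(f_0,g_0)$.

Four more traces enforce this form. Let $U=U_AU_Z$. Let $D$ have eigenvalue $\exp(2\pi\ii ab/|B|)$ on $\varphi_{a,b,z}$, where $0\le a<|A|<|B|$. Let $\mathcal{E}f$ be the average of $f$ over $A$, and let $\mathcal{E}G$ be the diagonal part of $G$ in the mixed basis. Direct computation gives
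\begin{align}
\tau(fU_Af^*U_A^*)&=\|\mathcal{E}f\|_2^2, & \tau(f^2Uf^{-2}U^*)&=|\tau(f^2)|^2,\nonumber\\
\tau(GDG^*D^*)&=\|\mathcal{E}G\|_2^2, & \tau(g^2Ug^{-2}U^*)&=|\tau(G^2)|^2. \label{aux}
\end{align}
In the trace involving $D$, we used that $G$ preserves $b$ and $z$, and that averaging over $b$ removes its entries with $a\ne a'$. Each of the four numbers lies in $[0,1]$. Write their sum as $4-\epsilon$.

Let $X$ be $f$ or $G$, multiplied by a phase so that $\tau(X^2)\ge1-\epsilon$. Then $\|X-X^*\|_2^2\le2\epsilon$ and $\|X-\mathcal{E}X\|_2^2\le\epsilon$. Thus $X$ is within $2\sqrt\epsilon$ of the real diagonal matrix $\re\mathcal{E}X$. The sign of this matrix is a unitary nearest to it, and is therefore within $4\sqrt\epsilon$ of $X$. Replacing the factors of $\Psi$ one at a time gives
\[
\Psi(f,G)\le\max\acc+c\sqrt\epsilon,\qquad c=8q4^q .
\]
Take the products in $\Psi$ together with $\Lambda=\lceil c^2/\gamma\rceil$ copies of each product in (\ref{aux}). For an unsatisfiable formula, the real parts of their traces add up to at most
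\[
4\Lambda+1-\gamma+c\sqrt\epsilon-\Lambda\epsilon\le4\Lambda+1-\gamma/2 .
\]

For a satisfiable formula, let $(f_0,g_0)$ maximize $\acc$. Choose $f=f_0$, $g(a,z)=g_0(2a,z)$, and $r(a,z)=\exp(2\pi\ii a^2/|A|)$. The matrix $rU_A$ sends the indicator of $a$ to a multiple of the character $2a$. Hence $G$ is diagonal in the mixed basis with entries $g_0$. We get $\epsilon=0$ and a sum of at least $4\Lambda+1-\gamma/4$.

Now restrict the values of $f,g,r$ to roots of unity of three distinct prime orders. If these primes are large enough constants, rounding costs at most $\gamma/8$. The triple $(f,g,r)$ becomes a labeling in a fixed cyclic group $\mathcal{L}$. In every product each of $f,g,r$ has total exponent zero, so the product can be written in the form (\ref{word}). Finally, pad the words with identity factors to a common odd length, and repeat the list until $J\ell>|\mathcal{L}|$.
\end{IEEEproof}

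\subsection{Traces as Determinants}
Let $m=J\ell$, fix a prime $M>10^{m+2}$, and let $\cT=\{10,10^2,\ldots,10^m\}\subset\mathbb{Z}_M$. The nonzero differences of $\cT$ are distinct. We call the translates of $\cT$ and of $-\cT$ \emph{templates}.

Every set whose differences all lie in $\cT-\cT$ is contained in a template. To see this, translate the set so that it contains 0. Its other elements have the form $10^i-10^j$, and any two of them must have the same $i$ or the same $j$. Hence all have the same $i$, or all have the same $j$.

Put $\mathcal{V}=\mathbb{Z}_M\times\mathcal{L}$ and $\nu=|\mathcal{V}|$. Two elements $(i,l)$ and $(i',l')$ of $\mathcal{V}$ \emph{clash strongly} if $i-i'\notin\cT-\cT$. They \emph{clash} if they clash strongly, or if $i\ne i'$ and $l\ne l'$. Since $m>|\mathcal{L}|$, the largest sets without a clash have size $m$. They are the products of a template and a single label.

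We work on $\mathcal{V}\times\Gamma$, which is cyclic of order $n=\nu|\Gamma|$ because its factors have coprime orders. A subset $S$ is described by its sections $S_{y,b}\subseteq\mathcal{V}$, for $y\in A\times Z$ and $b\in B$. We call $S$ \emph{legal} if $S_{y,b}=\cT'\times\{\sigma(y)\}$ for one template $\cT'$ and one labeling $\sigma$.

Define a Hermitian circulant $X$ by its blocks of order $|\Gamma|$. For $i-i'\in\{1,\ldots,(M-1)/2\}$, the block at $((i,l),(i',l'))$ is $U_B+U_AU_BU_Z$ for a strong clash, $U_B$ for any other clash, and zero otherwise. The opposite blocks are the adjoints, and the blocks with $i=i'$ vanish. The norm of $X$ is at most $2\nu$, and $X_S=0$ for every legal $S$.

\begin{lemma}
\label{force}
There is a constant $\lambda\ge1$ such that for every $S$ there is a legal $S'$ with
\begin{equation}
|S|-\lambda\|X_S\|_F^2\le m|\Gamma|-|S\triangle S'|/(6\nu).
\end{equation}
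\end{lemma}

\begin{IEEEproof}
Let $y,y',b,b'$ be independent and uniform. Let $p_1(y)$ be the probability, given $y$, that an element of $S_{y,b}$ clashes with one of $S_{y,b'}$. Let $p_2$ be the probability that an element of $S_{y,b}$ clashes strongly with one of $S_{y',b'}$. Since the chirps have entries of constant modulus,
\begin{equation}
\label{frob}
\|X_S\|_F^2\ge\tfrac18|\Gamma|\,\big(\E p_1(y)+p_2\big).
\end{equation}
Put $c_0=2^{-\nu}/(2\nu)$ and $\lambda_1=2\nu/c_0^2$. We claim that for each $y$ there is a clash-free set $I_y$ of size $m$ with
\begin{equation}
\label{local}
\E_b|S_{y,b}|-\lambda_1p_1(y)\le m-\tfrac12\Pr\nolimits_b(S_{y,b}\ne I_y).
\end{equation}
If $\Pr_b(|S_{y,b}|\ge m)\le1/(2\nu)$, the left side is at most $m-\frac12$, and any $I_y$ will do. Otherwise $S_{y,b}$ equals some fixed set $I$ of size at least $m$ with probability at least $c_0$. If $I$ contains a clash, then $p_1(y)\ge c_0^2$ and the left side is negative. If it does not, then $|I|=m$, and every element outside $I$ clashes with an element of $I$. In that case
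\[
p_1(y)\ge c_0\Pr(S_{y,b}\not\subseteq I),\qquad
\E_b|S_{y,b}|\le m-\Pr(S_{y,b}\subsetneq I)+\nu\Pr(S_{y,b}\not\subseteq I),
\]
so (\ref{local}) holds with $I_y=I$.

Let $p_3=\Pr(S_{y,b}\ne I_y)$. Between two different templates there is always a strong clash. Hence the templates of $I_y$ and $I_{y'}$ differ with probability at most $p_2+2p_3$, and one template is used by all but a fraction $p_2+2p_3$ of the $y$. Using it for every $y$ gives a legal $S'$ with $|S\triangle S'|\le\nu|\Gamma|(p_2+3p_3)$. Averaging (\ref{local}) and using (\ref{frob}) proves the lemma with $\lambda=8\lambda_1$.
\end{IEEEproof}

\begin{theorem}
\label{select}
There are constants $0\le v_0<v_1$ such that an admissible $L$ can be computed from a formula in polynomial time, with $\val(L)\ge v_1$ if the formula is satisfiable and $\val(L)\le v_0$ otherwise.
\end{theorem}

\begin{IEEEproof}
Name the points of $\cT$ as $i_{j,e}$, with $1\le j\le J$ and $e\in\mathbb{Z}_\ell$. Let $\chi_{j,e}$ and $U_{j,e}$ describe the $e$-th factor of $W_j$. Define a circulant $Y$ whose block at $((i,l),(i',l'))$ is $\chi_{j,e}(l-l')U_{j,e}$ if $i-i'=i_{j,e}-i_{j,e+1}$, and is zero if $i-i'$ is not of this form. Its norm is bounded by a constant. Set
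\begin{equation}
L=e^{\theta}\big(\Id+\epsilon_1X+\epsilon_2(Y+Y^*)\big),\qquad \epsilon_1=\frac1{8\nu},\quad\theta=\frac{\epsilon_1^2}{3\lambda}.
\end{equation}
This matrix is admissible when the constant $\epsilon_2>0$ is small.

We first show that a legal set is optimal. Write
\[
\log\det L_S=\theta|S|+\log\det(\Id+\epsilon_1X_S)+\Delta(S).
\]
Adding an index $i$ to $S$ multiplies the principal minor of a positive definite matrix $M$ by the minimum of $v^*Mv$ over the vectors supported on $S\cup\{i\}$ with $v_i=1$. The quadratic forms of $e^{-\theta}L$ and $\Id+\epsilon_1X$ agree within a factor $1+O(\epsilon_2)$. Therefore $|\Delta(S)-\Delta(S')|\le O(\epsilon_2)|S\triangle S'|$. Also, $X$ has zero diagonal and $\log(1+u)\le u-u^2/3$ for $|u|\le\frac14$, so
\[
\log\det(\Id+\epsilon_1X_S)\le-\theta\lambda\|X_S\|_F^2 .
\]
With $S'$ as in Lemma \ref{force}, we obtain
\[
\log\det L_S\le\log\det L_{S'}-\big(\theta/(6\nu)-O(\epsilon_2)\big)|S\triangle S'|\le\log\det L_{S'}
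\]
for small $\epsilon_2$. Translating or negating a set preserves its minor, so we may assume that the template is $\cT$.

For such a set $S$, with labeling $\sigma$, the nonzero blocks of $Y_S$ are the factors of the words $W_j(\sigma)$, arranged along $J$ disjoint cycles of length $\ell$. Thus $Y_S$ is unitary, $\tr Y_S^k=0$ for $0<|k|<\ell$, and $\tr Y_S^\ell=\ell|\Gamma|\sum_j\tau(W_j(\sigma))$. Expanding $\log\det(\Id+\epsilon_2(Y_S+Y_S^*))$ in powers of $\epsilon_2$, with $\ell$ odd, gives
\[
\nu\val(L)=m\theta-m\sum_{0<2k<\ell}\binom{2k}{k}\frac{\epsilon_2^{2k}}{2k}+2\epsilon_2^\ell\,t^*+O(\epsilon_2^{\ell+1}).
\]
The first two terms and the implied constant do not depend on the formula. For a small enough constant $\epsilon_2$, the theorem follows from Lemma \ref{words}.
\end{IEEEproof}

\section{Capacity Analysis of the Selection Channel}
\subsection{Channel Construction}
We now turn an admissible $L$ into a two-dimensional ISI channel. Fix $K\ge3$ and a large even integer $T$, and set
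\begin{gather}
F=T^{13},\quad D_1=T^{30},\quad R=T^{31},\quad D_2=T^{39},\nonumber\\
\eta=T^{-1},\quad \beta=T^{-12},\quad s=T^{-57},\quad \rho=s\beta=\frac1{D_1D_2},\quad\theta=\log K-1 .
\end{gather}
None of these depends on $n$. Let $\phi_M(\omega)=|M^{-1}\sum_{j=0}^{M-1}e^{\ii j\omega}|^2$ be the power response of a moving average. Define three functions of $(\omega_1,\omega_2)$,
\[
b_0=\phi_F(\omega_1),\qquad b_1=\phi_R(\omega_1-\pi),\qquad b_2=\phi_R(\omega_2),
\]
and the \emph{background response}
\begin{equation}
\label{background}
a=(1-\eta-\theta\beta)(1-b_0)+\eta\,(b_1+b_2-2b_1b_2)+\theta\beta\,b_1\ \in[0,1].
\end{equation}
Let $\mathcal{B}=\{0<\omega_1<\pi/D_1,\ |\omega_2|<\pi/D_2\}$. The \emph{narrow band} $\mathcal{B}\cup-\mathcal{B}$ occupies a fraction $\rho$ of all frequencies.

Let $\Lambda_m$ be the eigenvalue of $L$ on the vector $(e^{2\pi\ii mt/n})_t$. Write each frequency as $\omega=(2\pi m+\omega_1)/n$, with $m\in\mathbb{Z}_n$ and $-\pi\le\omega_1<\pi$. Our channel has the even power response
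\begin{equation}
\label{symbol}
p(\omega,\omega_2)=s\,a(\omega_1,\omega_2)+Ks\cdot\begin{cases}\Lambda_m,&(\omega_1,\omega_2)\in\mathcal{B},\\ \Lambda_{-m},&(\omega_1,\omega_2)\in-\mathcal{B},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $P$ be the circulant on $\mathbb{Z}_{nN}\times\mathbb{Z}_N$ with this response, where $N$ is a multiple of $T^{44}$.

For $0\le t<n$, \emph{track} $t$ is the array $x_t(j,k)=x(t+nj,k)$ on $\mathbb{Z}_N^2$. A row has fixed $k$ and a column has fixed $j$. The total number of sites is $\Omega=nN^2$. We identify a function of $(\omega_1,\omega_2)$ with the circulant that acts on each track with this response.

Let $Q$ be the real translation-invariant operator on the tracks whose $n\times n$ frequency response is $KsL$ on $\mathcal{B}$, $Ks\bar L$ on $-\mathcal{B}$, and zero elsewhere. The second term of (\ref{symbol}) has the same matrix response, conjugated by $\mathrm{diag}(e^{\ii\omega_1t/n})$. On the narrow band this diagonal matrix is within $\pi/D_1$ of the identity. Since $L$ is admissible,
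\begin{equation}
\label{sandwich}
sa+(1-\eta)Q\preceq P\preceq sa+(1+\eta)Q .
\end{equation}

The background carries most of the information, and favors two modes for a track. An ``on'' track is nearly constant along its columns, and can be given a slowly varying bias that reaches the narrow band. An ``off'' track alternates along its rows and has no such bias. The following lemma, a simple relative of the theorem of Friedgut, Kalai, and Naor \cite{FKN}, shows that a peak-limited input cannot superimpose the two modes.

\begin{lemma}
\label{modes}
Let $y(j,k)\in[-1,1]$ be a square array with row means $\alpha(k)$, column means $\alpha'(j)$, and overall mean $m$. With $\E$ denoting the average over the array, put
\[
\xi=1-\E\alpha^2,\qquad V=1-\E\alpha^2-\E\alpha'^2+2m^2 .
\]
Then $0\le\xi(1-\xi)\le9V$.
\end{lemma}

\begin{IEEEproof}
Let $\xi'=1-\E\alpha'^2$ and $d=1-\E y^2$. We have $V=d+\E(y-\alpha-\alpha'+m)^2+m^2$, so $d\le V$ and $m^2\le V$. Since the row and column indices are independent,
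\[
\frac{\xi\xi'}4\le\E(1-|\alpha|)(1-|\alpha'|)\le\E(1-y\alpha)(1-y\alpha')\le1-\E\alpha^2-\E\alpha'^2+m^2+d\le2V .
\]
Finally, $1-\xi=\xi'+2m^2-V\le\xi'+V$.
\end{IEEEproof}

\subsection{Capacity and the Selection Value}
\begin{theorem}
\label{formula}
For every $K\ge3$ and every sufficiently large even $T$, depending only on $K$, the following holds. For every admissible $L$, every peak-limited alphabet $\cX$, and all sufficiently large multiples $N$ of $T^{44}$,
\begin{equation}
\big|\,2\,\cI_\cX(P)-s-\rho\val(L)\,\big|\le3\rho/K .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We prove the lower bound for binary inputs and the upper bound for inputs in $[-1,1]$. Implied constants depend only on $K$. The symbol $o(\cdot)$ refers to the limit $N\to\infty$ followed by $T\to\infty$, and is uniform in $L$.

\subsubsection{Achievability}
Fix $S\subseteq\mathbb{Z}_n$. For $t\in S$, let the $u_t$ be independent stationary zero-mean Gaussian arrays with spectral density $1/s$ on the narrow band and zero elsewhere. Their variance tends to $\beta$ as $N\to\infty$. Put $u_t=0$ for $t\notin S$.

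Cut the columns of the tracks in $S$, and the rows of the other tracks, into segments of $T^{44}$ sites. Give each segment an independent variable $U$, uniform on $[-1,1]$, and transmit
\begin{equation}
x_t(j,k)=\begin{cases}\sgn\big(u_t(j,k)+U\big),&t\in S,\\ (-1)^j\sgn U,&t\notin S.\end{cases}
\end{equation}
Then $\bar u=\E[x\mid u]$ is $u$ clipped to $[-1,1]$. Given $u$, the segments of $e=x-\bar u$ are independent and centered.

Let $y_1$ and $y_2$ be observations of $x$ through $sa$ and $(1-\eta)Q$, with independent noises. By (\ref{sandwich}) and the chain rule,
\begin{equation}
\label{chain}
I(x;P)\ge I(u;y_2)+I(x;y_1\mid u).
\end{equation}

Consider the first term. The conditional covariance of $e$ is at most $T^{44}\Id$, so $\E e^TQe\le T^{44}\tr Q=O(\rho T^{-13})\Omega$. The clipping error satisfies $(\bar u-u)^2\le u^4$, and hence $\E(\bar u-u)^TQ(\bar u-u)=O(\rho\beta)\Omega$. Now $I(u;y_2)=I(x;y_2)-I(x;y_2\mid u)$. Parts 2) and 3) of Lemma \ref{basic} give
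\begin{equation}
\label{narrow}
\frac{2I(u;y_2)}{\Omega}\ge\frac{2I(u;(1-\eta)^2Q)}{\Omega}-o(\rho)\ge\frac\rho n\big(\log\det L_S+|S|\log K\big)-o(\rho),
\end{equation}
where the last step evaluates the Gaussian mutual information.

For the second term, fix $u$ and let $e'$ be an independent copy of $e$. The mutual information equals $\frac s2\E e^Tae$ minus the divergence of the centered output from pure noise. By Jensen's inequality, this divergence is at most the logarithm of the second moment of the likelihood ratio, which is $\log\E\exp(s\,e^Tae')$. Hoeffding's lemma, applied to each segment of $e'$, gives
\[
\E_{e'}\exp(s\,e^Tae')\le\exp\big(\tfrac12T^{44}s^2\|ae\|^2\big)\le\exp(2T^{44}s^2\Omega).
\]
Since $T^{44}s^2=\rho/T$, we conclude that
\begin{equation}
\label{wide}
2I(x;y_1\mid u)\ge s\,\E e^Tae-o(\rho)\Omega .
\end{equation}

It remains to estimate $\E e^Tae$. We call $N^{-2}\E e_t^Tb\,e_t$ the $b$-energy of track $t$. For $t\in S$ we use
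\[
1-a\le b_0+b_1+(1-b_2)+\theta\beta .
\]
The total energy is at least $1-\beta-o(\beta)$. Different columns are uncorrelated, so the $b_0$- and $b_1$-energies are at most $1/F$ and $1/R$. The $(1-b_2)$-energy is half the mean squared difference of two random entries of $e_t$ in a vertical window of length $R$. It is therefore at most twice the probability that the corresponding entries of $x_t$ differ. This probability is at most
\[
R/T^{44}+O(\sqrt\beta\,R/D_2)=O(T^{-13}),
\]
where the first term accounts for the ends of segments and the second for the variation of $u_t$. Thus the $a$-energy is at least $1-(1+\theta)\beta-o(\beta)$.

For $t\notin S$ we use $1-a\le b_0+b_2+2(1-b_1)$. The $b_2$-energy is $1/R$. The $b_0$- and $(1-b_1)$-energies come only from windows that contain the end of a segment, and are $O(T^{-13})$. The $a$-energy is therefore $1-o(\beta)$.

Since $1+\theta=\log K$, inserting these estimates and (\ref{narrow}), (\ref{wide}) into (\ref{chain}) yields
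\[
2I(x;P)/\Omega\ge s+\frac\rho n\log\det L_S-o(\rho).
\]

\subsubsection{Converse}
Let $x$ take values in $[-1,1]^\Omega$. By concavity of mutual information, we may assume that its distribution is invariant under translations in $(j,k)$. We may also assume that $2I(x;P)\ge s\Omega$, since otherwise there is nothing to prove.

Let $v_t(j,k)=F^{-1}\sum_{i=0}^{F-1}x_t(j+i,k)$, and let $\sigma^2=\E\|v\|^2/\Omega$. On the narrow band $b_0=1-o(1)$, so $I(x;(1+\eta)Q)\le I(v;(1+o(1))Q)$. Apply the notation of Lemma \ref{modes} to the array $(-1)^jx_t(j,k)$ in an $R\times R$ window of a uniformly random track. The expected values of $\xi$ and $V$ are
\[
\bar\xi=1-\E x^Tb_1x/\Omega,\qquad \bar V=1-\E x^T(b_1+b_2-2b_1b_2)x/\Omega .
\]
With $c=(1-\eta-\theta\beta)s$, Lemma \ref{basic}, (\ref{background}), and (\ref{sandwich}) give
\begin{equation}
\label{start}
\frac{2I(x;P)}\Omega\le s-c\sigma^2-s\eta\bar V-\rho\theta\bar\xi+\frac{2I(v;(1+o(1))Q)}\Omega .
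\end{equation}
The matrix $Q$ has rank $(1+o(1))\rho\Omega$ and norm at most $2Ks$. By the Gaussian bound, the last term is $O(\rho\log(1+\sigma^2/\beta))$. Since the left side is at least $s$, it follows that
\begin{equation}
\label{apriori}
\sigma^2=O(\beta),\qquad \bar V=O(\beta/\eta)=O(T^{-11}).
\end{equation}

\emph{Identifying the modes.} Partition $\mathbb{Z}_N^2$ into \emph{blocks} of $R$ columns and $T^{40}$ rows. A \emph{cell} is a block of one track. Associate with each cell the $T^{40}$ square windows that use its columns and start in one of its rows. Call the cell \emph{bad} if the average of $V$ over these windows exceeds $T^{-10}$. By (\ref{apriori}), the expected fraction of bad cells is $O(1/T)$.

In any other cell, Lemma \ref{modes} gives $\sum\xi(1-\xi)\le9T^{30}$, where the sum is over its windows. The values of $\xi$ in consecutive windows differ by at most $1/R$. If one of them were in $[\frac13,\frac23]$, at least $R/6$ of them would be in $[\frac16,\frac56]$, which is impossible for large $T$. So either all are below $\frac13$, and we call the cell \emph{off}, or all are above $\frac23$, and we call it \emph{on}. In both cases
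\begin{equation}
\label{pure}
\sum\min(\xi,1-\xi)\le14T^{30}.
\end{equation}
Let $S$ be the random set of tracks whose cells in a given block are not off. Then
\begin{equation}
\label{cost}
\bar\xi\ge\E|S|/n-o(1).
\end{equation}

\emph{Off cells.} Write $v=v'+v''$, where $v''$ is the restriction of $v$ to the off cells. The \emph{rim} of a block consists of its first $R$ rows and last $F$ columns, and the rest is its \emph{core}. The rims contain a fraction $O(T^{-9})$ of the sites. By stationarity and (\ref{apriori}), the rim part of $v''$ has expected $Q$-form $O(\rho T^{-9})\Omega$.

Each core row lies in $R$ windows of its cell. In an off cell, (\ref{pure}) therefore bounds the sum of $1-\alpha^2$ over the core rows by $14T^{30}$. A row is at $\ell^1$ distance $R(1-|\alpha|)$ from an alternating sequence, whose moving average vanishes because $F$ is even. Hence $\sum|v|\le14T^{61}$ over the core.

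We have $Q\preceq14Ks\,\phi_{D_1}(\omega_1)\phi_{D_2}(\omega_2)$. The matrix on the right has entries $O(s\rho)$, and links only equal or neighboring cells of the same track. Since a cell has $T^{71}$ sites, the core part of $v''$ has $Q$-form at most
\[
O(s\rho\,T^{122}/T^{71})\,\Omega=O(\rho T^{-6})\,\Omega .
\]
By part 3) of Lemma \ref{basic}, we may thus replace $v$ by $v'$ in the last term of (\ref{start}), at a cost $o(\rho)$.

\emph{Remaining cells.} Revealing which cells are off adds at most $\log2$ per cell, which is $o(\rho)$ per site. Given this information, $v'$ is supported on a known set $\mathcal{S}$ of sites. Part 2) of Lemma \ref{basic} bounds the last term of (\ref{start}) by
\begin{equation}
\label{water}
c\sigma^2+\E\tr w(M_{\mathcal{S}})/\Omega+o(\rho),\qquad M=(1+o(1))Q/s .
\end{equation}
To evaluate this trace we use the following estimate of Laptev and Safarov \cite{LS}. For a positive semidefinite $G$ and an index set $E$,
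\begin{equation}
\label{szego}
\Big|\tr w(G_E)-\sum_{i\in E}w(G)_{ii}\Big|\le\frac12\sum_{i\in E,\ i'\notin E}|G_{ii'}|^2 .
\end{equation}
Indeed, if $\varphi$ is a unit eigenvector of $G_E$ with eigenvalue $\lambda$, Taylor's formula gives $|\varphi^*w(G)\varphi-w(\lambda)|\le\frac12\|(G-\lambda)\varphi\|^2$, and we sum over an eigenbasis.

For each block, let $E$ be the part of $\mathcal{S}$ in that block. Apply (\ref{szego}) once with $G=M_{\mathcal{S}}$, and once with $G$ equal to the restriction of $M$ to the entire tracks in the set $S$ of that block. The second matrix is translation invariant, so for it
\[
\sum_{i\in E}w(G)_{ii}=T^{71}\rho\,\big(\tr w(KL_S)+o(n)\big).
\]
Summed over the blocks, the errors are bounded by the sum of the squared entries of $M$ that link different blocks. The $n\times n$ kernel of $M$ at displacement $(j,k)$ has norm $O\big((D_1+|j|)^{-1}(D_2+|k|)^{-1}\big)$, and the blocks have sides $TD_1$ and $TD_2$. Separating the displacements with $|j|\le\sqrt TD_1$ and $|k|\le\sqrt TD_2$ from the others shows that this sum is $O(\rho/\sqrt T)\Omega$. Consequently,
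\[
\E\tr w(M_{\mathcal{S}})/\Omega=\frac\rho n\,\E\tr w(KL_S)+o(\rho).
\]

Combining this with (\ref{start}), (\ref{cost}), and (\ref{water}), we get
\[
2I(x;P)/\Omega\le s+\frac\rho n\,\E\big[\tr w(KL_S)-\theta|S|\big]+o(\rho).
\]
The bracket equals $\log\det L_S+\tr(KL_S)^{-1}$, which is at most $n\val(L)+2n/K$. This proves the converse.
\end{IEEEproof}

\subsection{Conversion to a One-Dimensional Channel}
\begin{IEEEproof}[Proof of Theorem \ref{main}]
Take $L$ from Theorem \ref{select}. Fix $K\ge\max\{3,24/(v_1-v_0)\}$, and fix $T$ so that Theorem \ref{formula} applies and $p\le1/16$. From now on these are absolute constants.

The first term of $p$ has derivatives $O(n)$ and $O(1)$ in its two variables. The second is piecewise constant on $2n$ rectangles of width $\Theta(1/n)$. Hence a shift by $(\delta_1,\delta_2)$ changes $p$ by $O(n|\delta_1|+|\delta_2|)$ in $L^1$, and changes $\sqrt p$ by the square root of this amount in $L^2$.

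For a large integer $d$, let $H$ be $1/d$ plus the Fej\'er mean of $\sqrt p$ of degrees $(nd,d)$. This is a real, even trigonometric polynomial with $1/d\le H\le1/2$. By the preceding bound, $H^2$ tends to $p$ in $L^1$ as $d\to\infty$, uniformly in $L$. Part 4) of Lemma \ref{basic} shows that, for large $N$, replacing $p$ by $H^2$ changes $\cI_\cX$ by an amount that tends to zero with $1/d$.

Put $W=nd^2$, and consider the one-dimensional filter with response $H(\omega,W\omega)$. Cut its input into intervals of length $Wd^2$, and write each interval row by row into a rectangle with $W$ columns and $d^2$ rows. Cut the two-dimensional channel into rectangles of the same size, taking $N$ divisible by $d^2$. The matrices of both channels agree with the same block-diagonal matrix, except in the rows belonging to sites within $2nd$ columns or $2d$ rows of the boundary of a rectangle. These form a fraction $O(1/d)$. The two values of $\cI_\cX$ therefore differ by $O(d^{-1/2})$.

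Delay the filter to make it causal, and round its taps to rationals with total error at most $1/(2d)$. The resulting channel $h$ has memory $O(nd^3)$ and gain in $[1/(2d),1]$. The rounding changes the capacity by $O(d^{-1/2})$. For constant $d$, the taps can be found in polynomial time by Riemann sums. If $d$ is a large enough constant, Theorem \ref{formula} gives
\[
|2C_\cX(h)-s-\rho\val(L)|\le\rho(v_1-v_0)/4 .
\]
The theorem follows with $g_0=1/(2d)$, $C_0=\frac s2+\frac\rho8(3v_0+v_1)$, and $C_1=\frac s2+\frac\rho8(v_0+3v_1)$.
\end{IEEEproof}

\section{Implications for Coded Systems}
\subsection{Code Design}
We define the rate of a zero-padded block code with $M$ equiprobable messages and length $N$ as $(\log M)/(N+\mu)$.

\begin{corollary}
\label{design}
Let $\epsilon=(C_1-C_0)/6$, fix a peak-limited alphabet, and consider the channels with $g_0\le|h(e^{\ii\omega})|\le1$.
\begin{enumerate}
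\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes $C_\cX(h)$ to within $\epsilon$. If 3-SAT has no subexponential-time algorithm, then for some $c>0$ even time $2^{\mu^c}$, times a polynomial in the input length, is insufficient.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm specifies, for every such channel, a code of stated rate at least $C_\cX(h)-\epsilon$ whose word error rate under ML decoding is at most $\epsilon$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a channel promised to have $C_\cX(h)\ge C_1$, produces with probability $2/3$ Boolean encoding and decoding circuits of rate at least $C_1-\epsilon$ and word error rate at most $\epsilon$. Here the decoder reads the outputs to finitely many bits.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Part 1) follows from Theorem \ref{main}, since $\mu$ is polynomial in the size of the formula. By Fano's inequality and (\ref{guard}), a code with word error rate at most $3\epsilon$ on a channel of capacity at most $C_0$ has rate at most $(C_0+\mu^{-1}\log2)/(1-3\epsilon)$. For large $\mu$ this is less than $C_1-\epsilon$. In 2), the stated rate would therefore decide satisfiability. In 3), run the algorithm a constant number of times within its time bound, and estimate the error rate of each code by simulation. Accept if some code has rate at least $C_1-\epsilon$ and estimated error rate at most $2\epsilon$. This decides satisfiability with bounded error.
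\end{IEEEproof}

\subsection{Channels with Bounded LP Distance: Tractable Capacity}
With $\lambda_j=-\sum_ih_ih_{i+j}$, the LP distance of \cite{TS} is
\begin{equation}
\delta_\infty=1-\frac1{|\lambda_0|}\sum_{j=1}^{\mu}|\lambda_j| .
\end{equation}
It is shown there that a channel with $\delta_\infty<0$ is LP-improper. Thus, at bounded gain, the next result covers every channel that is not LP-improper, and many that are.

\begin{theorem}
\label{easy}
Fix a peak-limited alphabet and constants $G,\Delta,\epsilon>0$. For channels with $|h(e^{\ii\omega})|\le G$ and $\delta_\infty\ge-\Delta$, the capacity can be computed to within $\epsilon$ in polynomial time.
\end{theorem}

\begin{IEEEproof}
Implied constants depend on $G$ and $\Delta$. By assumption, $\sum_j|\lambda_j|=O(1)$. Fix a small $\kappa>0$, and let $N=\lceil(\mu+1)/\kappa\rceil$. Cutting a long transmission into blocks of length $N$ shows that $\cI_\cX(P_N)$ is within $O(\sqrt\kappa)$ of the capacity.

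At most $d=O(1/\kappa)$ lags have $|\lambda_j|\ge\kappa$. Join two of the $N$ positions if they differ by such a lag. In every subgraph, a ball of radius $r$ has at most $(2r+1)^d$ vertices. We use the standard ball-growing decomposition. Grow a ball around any remaining vertex until the next layer would enlarge it by a factor of at most $1+\kappa$; this happens at a radius bounded independently of $\mu$. Make the ball one piece and each vertex of that layer a separate piece, delete them, and repeat. The layers contain at most $\kappa N$ vertices in total, and they meet every edge between different pieces.

Let $P'$ keep the entries of $P_N$ within the pieces. The rows and columns of the layer vertices contribute $O(\kappa N)$ to $\|P_N-P'\|_F^2$. The lags with $|\lambda_j|<\kappa$ contribute at most $2\kappa N\sum_j|\lambda_j|=O(\kappa N)$. Hence $\|P_N-P'\|_1=O(\sqrt\kappa N)$, and $\cI_\cX(P')$ is within $O(\kappa^{1/4})$ of the capacity. The blocks of $P'$ have bounded order and norm. By part 4) of Lemma \ref{basic}, their values can be read to accuracy $\kappa$ from a finite table. It remains to choose $\kappa$ small in terms of $\epsilon$.
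\end{IEEEproof}

\section{Conclusion}
We showed that approximating the capacity of a time-invariant Gaussian ISI channel to within a small absolute constant is NP-hard, for binary inputs and for every other peak-limited alphabet. The same obstacle applies to the design of codes, whatever receiver is used. At bounded gain, it can arise only when the LP distance tends to $-\infty$.

Two questions remain open. Our channels operate at a very low fixed SNR, and we do not know whether the problem stays hard when the capacity is close to one bit per symbol. Also, the hardness comes from the choice of the input distribution. It does not rule out a receiver of complexity polynomial in the memory that attains, on every ISI channel, the smaller information rate of independent uniform inputs.

\end{document}
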